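# How Many Draws Does a Smart Lottery Need? Sampling and Ex-ante Improvement in School Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

A smart lottery replaces the random matching of Deferred Acceptance (DA) with single tie-breaking by a lottery over weakly stable matchings. It minimizes the average rank while leaving every student at least as well off in the sense of stochastic dominance. Since the DA probabilities are hard to compute, it is run on the average of $k$ sampled DA outcomes. We ask how large $k$ must be.

For $n$ students, the worst-case number of uniform draws needed to recover half of the ideal gain is $n!\,e^{\pm o(n)}$, nearly the number of all tie-breaking orders. The lower bound holds even in markets where the ideal gain in average rank tends to infinity. In a given market, the number of draws is governed by how small a bias in the tie-breaking lottery can destroy the gain.

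We then show that well-chosen draws avoid this barrier. A randomized algorithm with an NP oracle, running in time polynomial in the market size and $1/\varepsilon$, always returns a weakly stable matching. Its output distribution weakly dominates the exact DA lottery and achieves a $1-\varepsilon$ fraction of the ideal gain. In contrast, no such algorithm with polynomial worst-case running time can both weakly dominate DA and be exactly constrained-sd-efficient, unless the polynomial hierarchy collapses.

## 1 Introduction

Schools usually rank applicants in a few coarse priority classes. The standard procedure draws one random order of the students, uses it to break all ties, and runs the *Deferred Acceptance* (DA) algorithm [11]. Tie-breaking wastes welfare. Erdil and Ergin [10] showed how to recover part of the loss after the order has been drawn.

Aziz, Biró, Csáji and Demeulemeester [3] observed that more can be recovered before the draw. Their *smart lottery* mechanism, PIRMES, starts from the random matching of DA. Among the lotteries over weakly stable matchings that weakly stochastically dominate it, the mechanism selects one of minimum average rank.

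This mechanism faces two obstacles. The optimization problem is NP-hard, which they address by column generation. Its input, an average over $n!$ orders, is #P-hard to compute [4, 20], which they address by sampling. They use 1,000 orders for generated markets and 10,000 for the market of Ghent. The mechanism that is actually run is therefore the following.

> **PIRMES with $k$ draws**
>
> - STEP 0: Draw $k$ independent uniform orders. Let $\hat p_k$ be the average of their DA outcomes.
> - STEP 1: Find a lottery over weakly stable matchings that weakly dominates $\hat p_k$ and has minimum average rank.
> - STEP 2: Draw the final matching from this lottery.

For $k=1$ this is a best possible improvement of the Erdil–Ergin kind. As $k$ grows, its gain approaches that of the ideal smart lottery, which uses the exact DA probabilities. We study how fast this happens, starting with a small instance.

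**Example 1.** There are six students and four schools of capacity one. Brackets denote ties.

| Student | Preferences | School | Priorities |
|---|---|---|---|
| 1 | $s_1\succ s_3$ | $s_1$ | $[1,2]$ |
| 2 | $s_1$ | $s_2$ | $[3,4]$ |
| 3 | $s_2\succ s_3$ | $s_3$ | $6\succ1\succ3\succ5$ |
| 4 | $s_2$ | $s_4$ | $5\succ6$ |
| 5 | $s_3\succ s_4$ | | |
| 6 | $s_4\succ s_3$ | | |

In every weakly stable matching, students 5 and 6 occupy $s_3$ and $s_4$. They can have their first choices only if students 1 and 3 both win their ties, which under DA has probability $1/4$. The ideal smart lottery makes 1 and 3 win together, raising this probability to $1/2$.

If 1 and 3 win in $a$ and $b$ of the $k$ draws, the sampled mechanism achieves $\min(a,b)/k$. In expectation this is $1/4$ for $k=1$, $5/16$ for $k=2$, and $1/2-\Theta(k^{-1/2})$ in general.

One might expect similar behavior in every market, since a modest sample estimates all DA probabilities accurately. We show that an accurate estimate can nevertheless admit no improvement at all, while the true random matching admits a large one.

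### Contributions

**The number of draws.** Our first main result (Theorem 3) is that $n!\,e^{\pm o(n)}$ uniform draws are necessary and sufficient, in the worst case, to recover half of the ideal gain. In our markets, a smart lottery can double the first-choice probability of many students, from $1/16$ to $1/8$. Yet the sampled mechanism improves nobody, with high probability, until $k$ is nearly $n!$.

We also explain when sampling works. In every market, a gain that survives every bias of size $\delta$ in the tie-breaking lottery is nearly recovered with a number of draws polynomial in $1/\delta$ and the market size. A converse holds up to polynomial factors (Theorem 1). If every school can seat all applicants above its lowest priority class, the loss in average rank has a bound independent of the number of students (Theorem 2).

**Choosing the draws.** Our second main result (Theorem 5) is that an NP oracle can select and weight polynomially many orders that recover a $1-\varepsilon$ fraction of the gain, in every market. The resulting lottery weakly dominates the exact DA lottery, although the DA probabilities are never computed. Thus the kind of solver that PIRMES already uses for optimization is, in principle, enough to overcome its counting problem too.

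The $\varepsilon$ cannot be removed. Drawing from an exactly constrained-sd-efficient improvement in worst-case polynomial time, even with an NP oracle, would collapse the polynomial hierarchy (Theorem 4).

## 2 Related Work

The closest work is that of Aziz et al. [3]. They prove that testing constrained-sd-efficiency is coNP-complete, even for a given average of DA outcomes, and that the exact DA lottery is NP-hard to compute. They do not bound the loss from sampling. Our Theorem 3 concerns a different obstacle, as it holds even when the optimization problem is solved exactly.

The ex-ante inefficiency of random tie-breaking goes back to Bogomolnaia and Moulin [6]. Kesten and Ünver [14] and Okumura [19] construct efficient lotteries under the stronger requirement of ex-ante stability, without requiring them to dominate DA.

The idea of improving a few orders jointly, and so dominating the full lottery without computing it, is known for markets without priorities. Kesten, Kurino and Nesterov [13] use it to improve Random Serial Dictatorship. Csáji and Pejó [8] use it to obtain strategy-proof improvements. Lemma 1(i) below is the same averaging principle, and Lemma 1(iii) is the standard monotonicity of sample average approximation [17]. To our knowledge, the number of orders needed to approach the ideal gain has not been studied.

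Several of our tools have precedents:

- Students who obstruct a trade without gaining from it are Kesten's interrupters [12]. A gadget like Example 1 appears in [19], where it is credited to Kitahara.
- Badly conditioned 0/1 linear systems are classical [1]. Our construction realizes one with very few students.
- Theorem 1 uses halfspace discrepancy as a substitute for total variation, as is done in robust statistics [24].
- Theorem 5 combines sensitivity sampling [9, 16], barycentric spanners [2], and the unbiased ratio estimator of Lahiri and Midzuno [15, 18].

## 3 Preliminaries

A market has $n$ students with strict preferences over their acceptable schools, and $m$ schools with capacities and weak priorities. Being unassigned is denoted by $\varnothing$. A student's $j$-th choice has rank $j$ and, as in [3], $\varnothing$ has rank $m+1$.

Let $E$ consist of the acceptable student–school pairs and the pairs $(i,\varnothing)$, and let $d=|E|$. We view a matching as a vector in $\{0,1\}^E$ whose entries sum to $n$. A *random matching* is a convex combination of matchings. Its expected average rank is the linear function $\operatorname{avgrank}$.

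### 3.1 Stability and Dominance

A matching is *weakly stable* if no student prefers to her assignment a school that has a free seat or admits a student of strictly lower priority. Let $\mathcal P$ be the convex hull of the weakly stable matchings. Its elements are called *ex-post stable*.

We write $q\trianglerighteq x$, and say that $q$ *weakly dominates* $x$, if for every $j$, every student is at least as likely to receive one of her top $j$ choices under $q$ as under $x$. This is a partial order. A point $x\in\mathcal P$ is *constrained-sd-efficient* if no other point of $\mathcal P$ weakly dominates it.

The *gain* at $x\in\mathcal P$ is

$$G(x)=\max\{\operatorname{avgrank}(x)-\operatorname{avgrank}(q): q\in\mathcal P,\ q\trianglerighteq x\}.$$

Running PIRMES on $x$ means drawing a matching from a decomposition of a maximizer into weakly stable matchings. We have $0\le G\le m$, and $G(x)=0$ exactly when $x$ is constrained-sd-efficient. The function $G$ is concave, since a mixture of feasible solutions is feasible for the corresponding mixture of inputs.

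### 3.2 Tie-breaking and Sampling

Let $\Omega$ be the set of the $n!$ orders of the students, and let $U$ be the uniform distribution on $\Omega$. Write $\mathrm{DA}(\pi)$ for the student-optimal stable matching after all ties are broken by $\pi$. For a distribution $D$ on $\Omega$, put $p_D=\mathbb E_{\pi\sim D}\,\mathrm{DA}(\pi)$.

The exact DA lottery is $p=p_U$. We compare the *ideal gain* $G(p)$ with

$$G_k=\mathbb E\,G(\hat p_k).$$

The random matching of a mechanism is always taken over all of its randomness, including the sampling. Randomized algorithms may draw a uniform integer from a range given in binary. Bounds on running time hold on every run.

## 4 Theoretical Results

This section bounds the number of uniform draws and shows that exact efficiency is out of reach. The two gadget constructions are deferred to Appendix A.

### 4.1 Sampling Is Safe

We begin with three basic facts.

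**Lemma 1.**

(i) *Let $\hat x$ be a random point of $\mathcal P$ with mean $p$. Running PIRMES on $\hat x$ yields a random matching that weakly dominates $p$ and has average rank $\operatorname{avgrank}(p)-\mathbb E\,G(\hat x)$.*

(ii) *If $0<\varepsilon<1$ and $D(\pi)\ge(1-\varepsilon)/n!$ for all $\pi$, then $G(p_D)\ge(1-\varepsilon)G(p)$.*

(iii) *$G_1\le G_2\le\dots\le G(p)$.*

*Proof.* The dominance inequalities and the objective are linear, so taking expectations gives (i). In (ii), we have $p_D=(1-\varepsilon)p+\varepsilon x$ for some $x\in\mathcal P$, and $G$ is concave and nonnegative. For (iii), $\hat p_{k+1}$ is the average of its $k+1$ leave-one-out means. Concavity gives $G_{k+1}\ge G_k$, and Jensen's inequality gives $G_k\le G(p)$. ∎

Thus PIRMES with $k$ draws weakly dominates the exact DA lottery for every $k$. Only the size of the gain depends on $k$.

### 4.2 When Few Draws Suffice

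Define the gain that survives a bias of size $\delta$ by

$$G^\delta=\inf\{G(p_D): d_{\mathrm{TV}}(D,U)\le\delta\},$$

where $d_{\mathrm{TV}}$ is total variation distance.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every market, every $k$ and every $\delta\in(0,1]$,*

$$\Bigl(1-\frac{c_0}{\delta}\sqrt{d/k}\Bigr)G^\delta\ \le\ G_k\ \le\ G^\delta+mk\delta .$$

*Proof.* If $d_{\mathrm{TV}}(D,U)\le\delta$, samples of size $k$ from $D$ and from $U$ are at distance at most $k\delta$. Under $D$ the expected gain is at most $G(p_D)$, by concavity. Since $0\le G\le m$, the upper bound follows.

For the lower bound, let $\Delta$ be the largest absolute difference between the empirical and the true probability that $\mathrm{DA}(\pi)$ lies in an open halfspace of $\mathbb R^d$. Halfspaces have VC dimension $d+1$, so the VC inequality gives $\mathbb E\Delta\le c_0\sqrt{d/k}$ [23, Section 8.3]. By Markov's inequality, it suffices to show that whenever $\Delta\le\delta$, the point $\hat p_k$ belongs to the compact convex set

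$$\mathcal K=\{p_D:d_{\mathrm{TV}}(D,U)\le\delta\}.$$

Take any linear functional $\varphi$. Put $f(\pi)=\varphi(\mathrm{DA}(\pi))$ and $f_0=\min f$. Obtain $D$ from $U$ by removing mass $\delta$ from the largest values of $f$ and placing it on a minimizer. For $t\ge f_0$, we have $D(f>t)=\max\{0,U(f>t)-\delta\}$. This is at most the empirical probability of $f>t$.

Integrating over $t\ge f_0$ gives $\varphi(p_D)\le\varphi(\hat p_k)$. Hence no linear functional strictly separates $\hat p_k$ from $\mathcal K$, and so $\hat p_k\in\mathcal K$. ∎

Call the priorities *uncontested* if, at each school, the number of applicants above the lowest priority class is at most the capacity. This covers markets without priorities, and markets where only a few applicants, such as siblings, have priority.

**Theorem 2.** *With uncontested priorities, PIRMES with $k$ draws can be run in time polynomial in $k$ and the market size, and*

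$$G_k\ge G(p)-m^2\sqrt{(m+1)/k}.$$

*Proof.* Let $g(i)$ be the best school at which student $i$ is above the lowest class, or $\varnothing$ if there is none. Every weakly stable matching gives her $g(i)$ or better. Otherwise $g(i)$ would be full of other students above its lowest class, contrary to the assumption.

For $x\in\mathcal P$, let $q$ minimize the average rank among *all* random matchings that weakly dominate $x$. Every matching in a decomposition of $q$ is Pareto efficient and gives each $i$ at least $g(i)$. In such a matching, a student can prefer only schools that are full and at which she is in the lowest class. The matching is therefore weakly stable.

So the stability constraint can be dropped from the definition of $G$. PIRMES then consists of a linear program and a Birkhoff–von Neumann decomposition.

Now let $q$ be optimal for $p$. Since $q\trianglerighteq p$, we can obtain $q$ by moving probability from pairs $(i,s)$ to pairs $(i,s')$ with $s'\succ_i s$, moving at most $p(i,s)$ out of $(i,s)$. Regard these moves as a flow on the schools and $\varnothing$. Decompose it into simple cycles and simple paths, so that the paths ending at a school have total weight at most its expected number of free seats under $p$.

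To make these moves feasible for $\hat p_k$, reduce the weights of the paths and cycles until each of these constraints holds with $\hat p_k$ in place of $p$.

- The constraints at the pairs require removing weight at most $\sum_e(p(e)-\hat p_k(e))^+$.
- The constraints on free seats require removing weight at most $\sum_e(\hat p_k(e)-p(e))^+$.

Each path or cycle has at most $m$ arcs, and each arc gains at most $m$ ranks. Therefore

$$G(\hat p_k)\ge G(p)-\frac{m^2}{n}\|\hat p_k-p\|_1 .$$

Finally, $\mathbb E\|\hat p_k-p\|_1\le\sum_e\sqrt{p(e)/k}\le n\sqrt{(m+1)/k}$ by the Cauchy–Schwarz inequality. ∎

### 4.3 The Worst Case

With general priorities, sampling may be barely better than listing all orders.

**Theorem 3.**

(a) *In every market and for $0<\varepsilon<1$, if $k\ge 8\varepsilon^{-2}\,n!\,\ln(2\,n!/\varepsilon)$, then $G_k\ge(1-\varepsilon)G(p)$.*

(b) *For all sufficiently large $n$ and every even $b$ with $2\le b\le n/2$, there are a market with $n$ students and at most $n$ schools, and an integer $\ell=n-b-O((n\log n)^{2/3})$, with the following properties.*

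- *Some ex-post stable $q\trianglerighteq p$ raises the first-choice probability of $b$ students from $1/16$ to $1/8$, and $G(p)\ge b\ell/(16n)$.*
- *For every $k$, the sample average $\hat p_k$ is constrained-sd-efficient with probability at least $1-k/\ell!$. In particular, $G_k\le nk/\ell!$.*

*Consequently, the least $k$ such that $G_k\ge G(p)/2$ in all markets with $n$ students is $n!\,e^{\pm o(n)}$.*

*Proof.* By the Chernoff bound, a given order is drawn fewer than $(1-\varepsilon/2)k/n!$ times with probability at most $\exp(-\varepsilon^2k/(8\,n!))\le\varepsilon/(2\,n!)$. A union bound and Lemma 1(ii) give $G_k\ge(1-\varepsilon/2)^2G(p)$, which proves (a). Part (b) is proved in Appendix A.

For the last statement, take $b=2\lceil n^{2/3}\rceil$. Then $G(p)$ is at least of order $n^{2/3}$, whereas $G_k\le1$ for all $k\le\ell!/n$. Moreover, $\ell!\ge n!/n^{n-\ell}=n!\,e^{-o(n)}$. ∎

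The construction contains an event of probability $1/\ell!$ on which DA wastes a trade. Avoiding this waste creates a tiny amount of slack in one dominance constraint. The stability constraints allow the slack to be doubled repeatedly until it has constant size. A sample that misses the event has no slack to double.

**Remark 1.** The lower bound is the price of an exact guarantee. By Hoeffding's inequality, $O(\tau^{-2}\log(d/\eta))$ draws estimate all top-$j$ probabilities within $\tau$, with probability $1-\eta$. If the dominance constraints are relaxed by $\tau$, the ideal solution is then feasible. However, a student may now lose up to $2\tau$ in these probabilities relative to DA.

### 4.4 Exact Efficiency

A mechanism need not compute its probabilities, since it only has to draw a matching. The #P-hardness of $p$ therefore does not by itself rule out an efficient implementation of the ideal smart lottery. The next result does so under a standard assumption.

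**Theorem 4.** *Suppose that a randomized algorithm with an NP oracle runs in worst-case polynomial time and always returns a weakly stable matching. Suppose also that, in every market, its random matching weakly dominates $p$ and is constrained-sd-efficient. Then $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\Sigma_2^p}$, and the polynomial hierarchy collapses.*

The proof, in Appendix A, shows that the support of such a lottery reveals the answer to a counting problem.

## 5 An Importance Sampling Framework

We now show that both barriers disappear if we choose the draws and give up an $\varepsilon$ fraction of the gain.

**Theorem 5.** *There is a randomized algorithm with an NP oracle that, given a market and $\varepsilon\in(0,1)$, runs in time polynomial in the input size and $1/\varepsilon$ and always returns a weakly stable matching. Its random matching $q$ satisfies*

$$q\trianglerighteq p\qquad\text{and}\qquad\operatorname{avgrank}(p)-\operatorname{avgrank}(q)\ge(1-\varepsilon)G(p).$$

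We use two known procedures. Each takes a nonempty set of strings described by a Boolean circuit and an error bound $\gamma$. Each uses an NP oracle and runs in time polynomial in the circuit size and $1/\gamma$.

- *Counting* [21] returns a positive integer that, with probability at least $1-\gamma$, is within a factor of 2 of the size of the set.
- *Sampling* [5] reports failure with probability at most $\gamma$. Conditional on not failing, it returns an exactly uniform element of the set.

Set

$$\eta=\varepsilon/7,\qquad T=\lceil\log_2(n!/\eta)\rceil,\qquad \kappa=12d^2T^2/\eta,\qquad k=\lceil(3d\kappa/\eta^2)^2\rceil .$$

The algorithm first sorts the orders by how unusual their outcomes are. It then oversamples the unusual ones and corrects for this by weighting.

> **PIRMES with chosen draws**
>
> - STEP 0: Put $\Omega_1=\Omega$. For $t=1,\dots,T$, as long as $\Omega_t\neq\emptyset$:
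>   - Estimate $|\Omega_t|$ by $N_t$.
>   - Sample $2d$ independent uniform orders from $\Omega_t$, with DA outcomes $v_{t,1},\dots,v_{t,2d}$.
>   - Put $Z_t=\{\sum_j a_jv_{t,j}:|a_j|\le1\text{ for all }j\}$ and $\Omega_{t+1}=\{\pi\in\Omega_t:\mathrm{DA}(\pi)\notin Z_t\}$.
>   - Define $g(\pi)=\lceil n!/N_t\rceil$ on $\Omega_t\setminus\Omega_{t+1}$.
> - STEP 1: Let $\nu$ be the distribution on $\Omega$ proportional to $g$. Independently draw $\pi_0\sim U$ and $\pi_1,\dots,\pi_k\sim\nu$, and put
> $$\hat x=\frac{\sum_{j=0}^k \mathrm{DA}(\pi_j)/g(\pi_j)}{\sum_{j=0}^k1/g(\pi_j)} .$$
> - STEP 2: Run PIRMES on $\hat x$.
>
> If a sampling call fails, or if orders remain after round $T$, go to Step 2 with $\hat x=\mathrm{DA}(\pi)$ for a fresh uniform $\pi$.

The error bounds are chosen so that all counting calls together err with probability at most $\eta$, and likewise for all sampling calls.

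*Proof of Theorem 5.* Membership in $Z_t$ is a linear program. Hence the sets $\Omega_t$ and the function $g$ have circuits of polynomial size, and the oracle can test whether $\Omega_t$ is empty. To draw from $\nu$, sample a uniform pair $(\pi,j)$ with $1\le j\le g(\pi)$.

Step 2 is a linear program with one nonnegative variable per weakly stable matching and at most $d+1$ other constraints. An optimal basic solution uses at most $d+1$ matchings and has polynomial bit length. We can therefore find an optimal lottery by binary search and prefix search with the oracle. This proves the bound on the running time.

By Lemma 1(i), the theorem now follows from two claims. Put $\Gamma=\mathbb E_U\,g$ and $w(\pi)=\Gamma/g(\pi)=U(\pi)/\nu(\pi)$. These quantities are used only in the analysis.

**Claim 1.** $\mathbb E\,\hat x=p$.

*Proof.* Condition on the outcome of Step 0 and on whether the fallback is used. The claim is clear for the fallback. Otherwise, $(\pi_0,\dots,\pi_k)$ has density $w(\pi_0)$ with respect to $\nu^{k+1}$. Since $\hat x$ is symmetric in its $k+1$ arguments,

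$$\mathbb E\,\hat x=\mathbb E_{\nu^{k+1}}\Bigl[\frac{\sum_j w(\pi_j)}{k+1}\,\hat x\Bigr]=\mathbb E_{\nu^{k+1}}\Bigl[\frac{\sum_jw(\pi_j)\,\mathrm{DA}(\pi_j)}{k+1}\Bigr]=p .$$

This holds whether or not the estimates $N_t$ are accurate. ∎

**Claim 2.** $\mathbb E\,G(\hat x)\ge(1-\varepsilon)G(p)$.

*Proof.* We analyze an idealized run in which sampling never fails. It can be coupled to agree with the real run with probability at least $1-\eta$.

*A norm.* On the span of the DA outcomes, define

$$\|x\|=\min\Bigl\{\max_\pi|a(\pi)|\ :\ a\colon\Omega\to\mathbb R,\ \ x=\mathbb E_U[a(\pi)\,\mathrm{DA}(\pi)]\Bigr\}.$$

Then $\|p\|\le1$, and the dual norm of a linear functional $\varphi$ is $\mathbb E_U|\varphi(\mathrm{DA}(\pi))|$.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have dual norm one. Call these functionals $\varphi_i$. There are at most $d$ of them, and

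$$\max_i|\varphi_i(x)|\le\|x\|\le\sum_i|\varphi_i(x)|. \tag{1}$$

In particular,

$$\mathbb E_U\|\mathrm{DA}(\pi)\|\le d. \tag{2}$$

*Step 0 exhausts $\Omega$.* Among any $2d+1$ vectors in $\mathbb R^d$, choose a basis of their span with maximum volume. By Cramer's rule, each remaining vector is a combination of this basis with coefficients in $[-1,1]$. So at most $d$ of the vectors fail to be such a combination of the others.

By symmetry, a fresh uniform order from $\Omega_t$ has its outcome outside $Z_t$ with probability at most $d/(2d+1)<1/2$. The expected number of orders left after round $T$ is thus at most $n!\,2^{-T}\le\eta$. With probability at least $1-\eta$, none are left.

*The weighted outcomes are bounded.* Put $\rho_t=|\Omega_t|/n!$. By (2), $\rho_t\,\mathbb E[\|v_{t,j}\|\mid\Omega_t]\le d$. By Markov's inequality, with probability at least $1-\eta$,

$$\sum_t\rho_t\sum_j\|v_{t,j}\|\le2d^2T/\eta. \tag{3}$$

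Suppose that Step 0 exhausts $\Omega$, that (3) holds, and that all estimates are accurate. On $\Omega_t\setminus\Omega_{t+1}$ we then have $1/(2\rho_t)\le g\le3/\rho_t$, and hence $\Gamma\le3T$. For $\pi$ in this set, $\mathrm{DA}(\pi)\in Z_t$, so

$$\|\mathrm{DA}(\pi)\|\le\sum_j\|v_{t,j}\|\le\frac{2d^2T}{\eta\rho_t}\le\frac{4d^2T}{\eta}\,g(\pi).$$

Therefore $\|w(\pi)\mathrm{DA}(\pi)\|\le\kappa$ for every $\pi$.

*Concentration.* Let $z=\frac1{k+1}\sum_{j=0}^kw(\pi_j)\mathrm{DA}(\pi_j)$. The terms with $j\ge1$ are independent with mean $p$. By (1), each $\varphi_i$ has absolute value at most $\kappa$ on them. Bounding the term $j=0$ separately and using (1) again, we obtain

$$\mathbb E\|z-p\|\le\frac{2\kappa+d\kappa\sqrt k}{k+1}\le\frac{3d\kappa}{\sqrt k}\le\eta^2 .$$

With probability at least $1-\eta$, therefore, $z=\mathbb E_U[(1+a(\pi))\mathrm{DA}(\pi)]$ for some $a$ with $|a|\le\eta$.

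The vector $\hat x$ is the multiple of $z$ whose entries sum to $n$. Hence $\hat x=p_D$, where $D$ is proportional to $1+a$. As $D(\pi)\ge(1-2\eta)/n!$, Lemma 1(ii) gives $G(\hat x)\ge(1-2\eta)G(p)$.

We have excluded five events of probability at most $\eta$ each: a sampling failure, an inaccurate estimate, leftover orders, failure of (3), and failure of concentration. Since $G\ge0$,

$$\mathbb E\,G(\hat x)\ge(1-5\eta)(1-2\eta)G(p)\ge(1-\varepsilon)G(p).$$

This proves the claim and the theorem. ∎

## 6 Conclusions

Viewed before the sampling, a sampled smart lottery is never worse than DA for any student. It can, however, miss almost all of the available gain until the sample is nearly as large as the set of all orders. With uncontested priorities, polynomially many draws make the additive loss small. In general, polynomially many draws chosen with an NP oracle recover all but an $\varepsilon$ fraction of the gain, and that fraction cannot be removed unless the polynomial hierarchy collapses.

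**Future Directions.** First, our lower bound uses long preference lists and many priority classes. It would be interesting to determine the number of draws needed when lists are short or the number of schools is fixed.

Second, our results do not say whether the samples used in [3] were large enough. By Lemma 1(iii), sampled gains underestimate the ideal gain in expectation, so measuring how they grow with $k$ would be informative.

Third, the polynomial in Theorem 5 is far too large for practice. Can the search for unusual orders be built into the pricing step of a column generation method?

## A Missing Proofs from Section 4

Both constructions attach gadgets, called *meters*, to a *base market*. A meter displays a number that depends on which base students are unassigned. Its own students want that number to be high. Only $2r$ students are needed to display $r^2+1$ different values.

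Fix integers $r\ge1$ and $1\le K\le r^2$. A meter of *size* $r$ and *range* $K$ has $2r$ students and $2r$ schools of capacity one. Both sets are indexed by $\{0,\dots,r-1\}\times\{0,1\}$.

For $0\le t\le K$, write $t=j(r+1)+i$ with $0\le i\le r$, so that $j<r$. The perfect matching $\mu_t$ sends student $(a,\sigma)$ to school

$$\begin{cases}(a+j \bmod r,\ \sigma)&\text{if } i\le a,\\ (a+j\bmod r,\ 1-\sigma)&\text{if } i>a.\end{cases}$$

Consecutive matchings differ. Each student–school pair that occurs does so for an interval of values of $t$. A meter student accepts the schools that she receives in $\mu_0,\dots,\mu_K$ and prefers *later* ones. A meter school gives higher priority to its *earlier* students.

The meter also assigns a *threshold* $h(v)\in\{0,\dots,K\}$ to each base student $v$. She lists the meter's schools below all of her base schools. At each meter school $s$, she is inserted just below the student $\mu_{h(v)}(s)$. Base students inserted at the same place are ordered arbitrarily.

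The *reading* of a base matching $\omega$ is the smallest threshold of a student unassigned in $\omega$, or $K$ if there is none. Let $M_\omega$ extend $\omega$ by using $\mu_t$ in each meter, where $t$ is that meter's reading. For a distribution $P$ on weakly stable base matchings, put $M_P=\mathbb E_{\omega\sim P}M_\omega$.

**Lemma 2.** *In a base market with any number of meters attached, the following hold.*

(a) *If $\omega$ is weakly stable in the base market, then $M_\omega$ is weakly stable.*

(b) *Every weakly stable $M$ restricts to a weakly stable base matching $\omega$, and $M_\omega\trianglerighteq M$.*

(c) *$\mathrm{DA}(\pi)=M_\omega$, where $\omega$ is the outcome of DA in the base market under $\pi$.*

(d) *$M_Q\trianglerighteq M_P$ if and only if weak dominance holds for the base students and every reading is stochastically at least as large under $Q$ as under $P$.*

*Proof.* (a) Consider a meter with reading $t$. If one of its students prefers $s$ to her school in $\mu_t$, her interval at $s$ comes after $t$. She therefore has lower priority than $\mu_t(s)$. An unassigned base student has threshold at least $t$, so she also has lower priority than $\mu_t(s)$. An assigned base student does not want $s$.

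(b) Each meter student has top priority at her school in $\mu_0$, so she is assigned in $M$. Each meter is thus filled by its own students, and $M$ restricts to a weakly stable base matching $\omega$.

Let $t$ be the reading of a meter. If $t=K$, then $\mu_t$ gives all its students their first choices. Otherwise some unassigned base student has threshold $t$. As she does not block, every school $s$ of the meter holds a student whose interval at $s$ starts no later than $t$. That student weakly prefers her school in $\mu_t$ to $s$.

(c) The arguments for (a) and (b) remain valid after ties are broken by $\pi$. The base DA outcome $\omega$ weakly dominates every base matching $\omega'$ that is stable under $\pi$. Its readings are therefore at least as large, and $M_\omega\trianglerighteq M_{\omega'}$. So $M_\omega$ is the student-optimal stable matching.

(d) For a meter student, receiving a given school or better is an event of the form "the reading is at least $\tau$". Every $\tau\in\{1,\dots,K\}$ arises in this way, since $\mu_{\tau-1}\ne\mu_\tau$. ∎

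### Proof of Theorem 3(b)

Put $r=\lceil(\log_2n!)^{1/3}\rceil$. For large $n$ we have $r\ge2$.

**The base market.** There are three separate groups of students.

- The set $\mathcal X$ of *rows* consists of disjoint pairs $A_0,\dots,A_{r^2}$, a set $B$ of size $2(r^2+1)$, and a mirror copy $\bar x$ of each of these students $x$. All rows apply to one school of capacity $|\mathcal X|-1$, where they are tied.
- The set $\mathcal Y$ of *columns* consists of students $1,\dots,r$, a set $C$ of size $r$, and a mirror copy $\bar y$ of each of these students $y$. All columns apply to one school of capacity $|\mathcal Y|-1$, where they are tied.
- The *ladder* has students $w_1,\dots,w_\ell$ and unit-capacity schools $z_1,\dots,z_{\ell-1}$. Student $w_j$ ranks $z_{j-1}\succ z_j$, omitting schools that do not exist. Each school is indifferent between its two applicants. We fix $\ell$ below.

The weakly stable base matchings correspond to the triples $(X,Y,W)$, where $X$, $Y$ and $w_W$ are the three unassigned students. Under DA with a uniform order these variables are independent, and $X$ and $Y$ are uniform.

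In the ladder, $w_\ell$ is rejected exactly when $w_1$ displaces $w_2$, who displaces $w_3$, and so on. This happens exactly when $w_1,\dots,w_\ell$ appear in this order in $\pi$. Hence

$$\Pr[W=\ell]=1/\ell!.$$

In each group, the probabilities of being unassigned sum to one. Therefore a distribution $Q$ on triples is weakly better than $P$ for all base students if and only if $X$, $Y$ and $W$ each have the same marginal under both. In that case, the base students have identical lotteries under $P$ and $Q$. For such a pair, let $\theta$ be the signed measure on $\mathcal X\times\mathcal Y$ given by $Q-P$.

**Tests.** Any function $\min\{f_1(X),f_2(Y),f_3(W)\}$, with each $f_i$ taking values in $\{0,\dots,K\}$, is the reading of a meter of range $K$.

Given a set $V$ of columns and disjoint sets $R_1,\dots,R_J$ of rows, let $f$ equal $j$ on $R_j$ and $J+1$ on all other rows. A *test* consists of two meters of range $J+1$, with readings

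$$f(X)\,\mathbf 1[Y\in V]\qquad\text{and}\qquad(J+2-f(X))\,\mathbf 1[Y\in V].$$

The expected sum of these readings is fixed by the marginal of $Y$. So both are stochastically at least as large under $Q$ if and only if both distributions are unchanged. This is equivalent to

$$\theta(R_j\times V)=0\qquad(j=1,\dots,J).$$

**Layers and links.** Call the sets $A_j\times\{y\}$, for $0\le j\le r^2$ and $1\le y\le r$, *cells*. List them column by column, with $j$ increasing in odd columns and decreasing in even columns. Append $B\times\{r\}$ and then $B\times C$. This gives disjoint *layers* $L_0,\dots,L_H$, where $H=r^3+r+1$ is odd.

Divide each layer after $L_0$ into *parts*:

- A cell that follows a cell of the same column is divided into its two points.
- The first cell of a new column is a single part.
- $B\times\{r\}$ is divided into its points.
- $B\times C$ is divided into the sets $B\times\{y\}$, for $y\in C$.

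A *link* is the union of $L_{j-1}$ with one part of $L_j$. Every link is the product of a set of rows and a set of columns.

If $\theta$ vanishes on all links, then $\theta(L_j)=-b_j\,\theta(L_{j-1})$, where $b_j$ is the number of parts of $L_j$. Since $H$ is odd,

$$\theta(L_H)=-\Lambda\,\theta(L_0),\qquad\text{where }\Lambda=b_1\cdots b_H>0. \tag{4}$$

**The meters.** First, we attach tests that require $\theta$ to vanish on the links.

Within one column, a link between cells has the form $(A_j\cup\{x\})\times\{y\}$, where $x$ belongs to the next pair. Split these links into four families, by the parity of $j$ and by whether $x$ is the first or second element of its pair. Each family has at most $\lceil r^2/2\rceil$ row sets, and they are disjoint. As $\lceil r^2/2\rceil+1\le r^2$, one test with meters of size $r$ handles each family. Over all columns, this uses $16r^2$ students.

Each of the remaining $(r-1)+|B|+|C|$ links receives its own test, with meters of size 2.

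Next, we attach two further kinds of meters, of size 1 and range 1:

- One *root* meter reads 1 exactly when $(X,Y)\in L_0$ and $W\ne\ell$.
- Each of $b/2$ *target* meters reads 1 exactly when $(X,Y)\in L_H$.

Apart from the ladder and the $b$ target students, we have used $O(r^2)$ students. Choose $\ell$ so that the total is $n$. Then $\ell=n-b-O((n\log n)^{2/3})$, and $\ell\ge2$ for large $n$. There are at most $n$ schools.

Finally, each target student inserts the $\ell-1$ ladder schools between her two choices, with lower priority there than the ladder students. Since $z_j$ is the first choice of $w_{j+1}$, a ladder student holds it in every weakly stable matching. The insertion therefore changes neither the weakly stable matchings nor the DA outcomes. It puts the two meter schools of each target student $\ell$ ranks apart.

**Claim 3.** *If $P(W=\ell)=0$, then $M_P$ is constrained-sd-efficient.*

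*Proof.* Let $q\trianglerighteq M_P$ be ex-post stable. By Lemma 2(b), $M_Q\trianglerighteq q$ for some $Q$. By Lemma 2(d), $Q$ has the same three marginals as $P$, and $\theta$ vanishes on all links.

The root meter gives

$$Q(L_0)\ge Q(L_0\text{ and }W\ne\ell)\ge P(L_0\text{ and }W\ne\ell)=P(L_0),$$

so $\theta(L_0)\ge0$. The target meters give $\theta(L_H)\ge0$. By (4), both values are zero, and equality holds throughout the display.

Every reading thus has the same distribution under $P$ and $Q$. Hence $M_Q=M_P$, and so $q=M_P$. ∎

**Claim 4.** *Some ex-post stable $q\trianglerighteq p$ gives every target student her first choice with probability $1/8$.*

*Proof.* Let $P$ be the distribution of $(X,Y,W)$ under DA, so that $p=M_P$. Put $u=1/(|\mathcal X||\mathcal Y|)$.

Define $\theta$ to take a constant value $c_j$ at each point of $L_j$. Choose these values so that $c_H=u$ and every link has sum zero. Then $c_j=-2c_{j-1}$ at the $r^3$ steps between cells of one column and at the step to $B\times\{r\}$. At all other steps, $c_j=-c_{j-1}$. Therefore

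$$|c_j|\le u\quad\text{for all }j,\qquad c_0=-u\,2^{-r^3-1}.$$

Put $\theta=0$ at all other points whose two coordinates are unmirrored. Extend it by

$$\theta(\bar x,y)=\theta(x,\bar y)=-\theta(x,y),\qquad\theta(\bar x,\bar y)=\theta(x,y).$$

All row and column sums of $\theta$ vanish. So $u+\theta$ is a probability distribution on $\mathcal X\times\mathcal Y$ with uniform marginals.

Let $Q$ couple this distribution with the DA marginal of $W$, so that $W=\ell$ occurs only when $(X,Y)\notin L_0$. This is possible because $1/\ell!\le1/2\le1-Q(L_0)$.

We check the conditions of Lemma 2(d). The marginals are unchanged, and all tests are satisfied. Since $2^{r^3+1}\ge\ell!$, the root meter reads 1 with probability

$$2u\,(1-2^{-r^3-1})\ \ge\ 2u\,(1-1/\ell!),$$

and the right side is its probability under $P$.

Finally, $B$ contains a quarter of the rows and $C$ a quarter of the columns. So $P(L_H)=1/16$ and $Q(L_H)=1/8$. Hence $q=M_Q$ has the required properties. ∎

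In Claim 4, each target student gains $\ell/16$ in expected rank and nobody loses. Thus $G(p)\ge b\ell/(16n)$.

With probability at least $1-k/\ell!$, none of the $k$ draws has $W=\ell$. By Lemma 2(c) and Claim 3, $\hat p_k$ is then constrained-sd-efficient. Since $G\le m\le n$, we obtain $G_k\le nk/\ell!$. ∎

### Proof of Theorem 4

We reduce from counting the orientations of a graph in which every vertex has an outgoing edge. This problem is #P-complete [7].

Take a graph with $e$ edges and no isolated vertices, and represent the direction of each edge by a Boolean variable. The required orientations are the satisfying assignments of a formula $F$, which is an AND over the vertices of an OR over their edges. Each literal occurs once in $F$. Let $\alpha$ be the probability that a uniform assignment satisfies $F$.

Given an odd integer $0<c<2^{e+1}$ with binary digits $c_1\dots c_{e+1}$, take new variables $y_1,\dots,y_{e+1}$ and put

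$$F'=y_1\circ_1(y_2\circ_2(\cdots(y_e\circ_e y_{e+1}))).$$

Here $\circ_i$ is AND if $c_i=1$ and OR otherwise. This formula says that the binary number $y$ is at least $c$. It holds with probability $\beta=1-c/2^{e+1}$. By binary search over $c$, it suffices to decide whether $\alpha>\beta$.

**The market.** The base market evaluates the two formulas.

- Each variable has a school of capacity one. It is the first choice of two tied students, one for each literal.
- Each gate has a school, and a student who ranks that school first. An AND gate has capacity one. An OR gate has capacity equal to its number of inputs.
- The student of a literal or gate that feeds another gate lists that gate's school second.
- Each gate also has as many dummy students as seats, who list only its school.
- A gate's school has strict priorities. Its input students come first, then its own student, then its dummies.

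Call a literal or gate *true* if its student receives her first choice. In a weakly stable matching, exactly one literal of each variable is true. A gate's school must admit the best among its false inputs, its own student and its dummies. Its own student is thus admitted exactly when the number of false inputs is below the capacity. So every gate computes its Boolean function.

By induction from the leaves, the weakly stable base matchings correspond to the truth assignments, and each of them fills every base seat. DA with a uniform order produces a uniform assignment. The student of an output gate is assigned exactly when its formula is true.

Attach one meter of size 1 and range 1, with threshold 0 for the two output students and threshold 1 for all others. It reads 1 exactly when $F\wedge F'$ holds.

**Reading the support.** Let $q$ be the algorithm's random matching in this market. Let $Q$ be the distribution on truth assignments induced by its output.

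The number of assigned base students is the same in every weakly stable matching. As $q\trianglerighteq p$, each base student is therefore assigned with the same probability under $q$ and $p$. In particular, $Q(F)=\alpha$ and $Q(F')=\beta$.

Keep the marginals of $Q$ on the variables of $F$ and on the variables of $F'$, and recouple them into a distribution $Q'$ with $Q'(F\wedge F')=\min(\alpha,\beta)$. The lotteries of the base students do not change. By Lemma 2, $M_{Q'}$ is ex-post stable and

$$M_{Q'}\trianglerighteq M_Q\trianglerighteq q.$$

Since $q$ is constrained-sd-efficient, all three are equal. It follows that

$$Q(F\wedge\neg F')=\alpha-\min(\alpha,\beta).$$

Thus $\alpha>\beta$ if and only if some run of the algorithm returns a matching in which $F$ is true and $F'$ is false. We can guess the random choices of such a run and simulate it with an NP oracle. The condition is therefore in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$, and binary search gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\Sigma_2^p}$.

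By Toda's theorem [22], the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$, so it collapses. ∎
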